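\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\pl}{\underline p}
\newcommand{\pu}{\overline p}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vG}{\boldsymbol{G}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
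\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}

\title{Counting Missed Departures in Contextual Queueing Bandits:\\
A Short Proof of Anytime Rate-Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual queueing bandits, in which the success probability of a job on a server is an unknown logistic function of their features. Bae and Lee recently proved that their algorithm WISE has queue length regret $\widetilde{\mathcal O}(t^{-1/2})$ at all large times $t$, under capacity slack and with no condition on the feature covariance. Their proof combines policy-switching queues with several successive tail estimates. We give a short, self-contained proof for the same algorithm under the same assumptions. It starts from a sample-path inequality: the learner's queue exceeds the oracle's by at most the number of departures the learner has missed since its queue was last empty. One workload inequality and one second-moment estimate then bound this number. The argument also gives a sharper result. In the leading term, the dependence on the normalized capacity slack $\eps$ improves from $\eps^{-9/2}$ to $\eps^{-5/2}$, while the known lower bound scales as $\eps^{-2}$.
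\end{abstract}

\section{Introduction}

A scheduler in a computing or service platform often has to find out which server suits which job by trying them. Each poor assignment wastes capacity and delays the other waiting jobs. Queueing bandits \citep{krishnasamy2021learning} measure this cost by \emph{queue length regret}, which compares the learner's expected queue at time $t$ with that of a scheduler informed of the service rates.

In contextual queueing bandits (CQB), introduced by \citet{bae2026queue}, every job carries its own features. The first decaying bounds were of order $\widetilde{\mathcal O}(t^{-1/4})$ \citep{bae2026queue,bae2026learning}, and \citet{bae2026algorithm} reached the optimal order $\widetilde{\mathcal O}(t^{-1/2})$ when $t$ is given in advance. \citet{bae2026wise} then designed WISE (Widest Interval Selection with Elimination). Their main theorem (Theorem~6 there) says that WISE attains this order without knowing $t$, without slack for each individual context, and without a covariance lower bound.

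The only proof of this theorem that we know is the original one, which uses ten lemmas besides standard tools. Its length has three sources. First, regret is telescoped over queues that switch from the learner to the oracle, and each switch must be shown to be forgotten. Second, uncertainty is tracked separately at every width level, and the resulting tail bounds must be balanced and integrated. Third, a coarse estimate of the busy period must be refined by a second drift analysis.

Our proof needs none of these steps. We make the following contributions.
\begin{itemize}
\item We compare the learner with the oracle directly on every sample path (Lemma~\ref{lem:path}). The comparison holds for any policy, although the two queues may hold different jobs.
\item We prove the theorem of \citet{bae2026wise} from this comparison and three other short lemmas. The only results we import are the Hoeffding--Azuma inequalities and the self-normalized and elliptical potential bounds of \citet{abbasi2011improved}.
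\item We obtain a leading term that is smaller than theirs by a factor of $\eps^{-2}\pl^{-1}\sqrt{\log t\,\log(e/\lambda)}$ (Theorem~\ref{thm:main}). Here $\lambda$ is the arrival rate and $\pl$ is a lower bound on the service probabilities. Their statement follows on its whole range of $t$ (Corollary~\ref{cor:original}).
\end{itemize}

Several ingredients come from \citet{bae2026wise}: the workload potential, the confidence analysis, the use of jobs arriving to an empty queue as fresh samples, and the use of nested intervals within randomly shifted epochs. We prove what we need about each of them. The plan of charging regret to the current busy period goes back to \citet{krishnasamy2021learning} in the model without contexts. Appendix~\ref{app:related} gives further credits.

\section{Problem Setting}
\label{sec:setting}

We use the model of \citet{bae2026wise} and most of their notation.

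\subsection{Queueing System and Queue Length Regret}

There are $K$ servers and one queue, which is empty in round $1$. Round $i$ begins with a multiset $\calX_i$ of $Q(i)$ waiting jobs, each described by a context in $\calX$. Jobs with equal contexts are regarded as distinct. If $Q(i)>0$, the learner assigns a job $x_i\in\calX_i$ to a server $k_i\in[K]$. An attempt on a pair $(x,k)$ succeeds with probability
\[
 p(x,k)=\mu(\ip{\vphi(x,k)}{\vth^*}),\qquad \mu(z)=1/(1+e^{-z}).
\]
The measurable map $\vphi:\calX\times[K]\to\R^d$ is known and $\vth^*$ is not. We write $D(i)=1$ if the attempt succeeds, in which case the job leaves, and $D(i)=0$ otherwise. The round ends with the arrival of $A(i)\sim\mathrm{Bern}(\lambda)$ jobs with context $X_i$, where $0<\lambda<1$.

Let $p^*(x)=\max_kp(x,k)$. The oracle receives the same arrivals. It always serves a job maximizing $p^*$ in its own queue, on that job's best server. Its queue length is $Q^*(i)$, and the regret is
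\[
 R_t=\E[Q(t)-Q^*(t)].
\]
For the learner's queue, put
\[
 \vphi_i=\vphi(x_i,k_i),\qquad p_i=p(x_i,k_i),\qquad
 p_i^*=\max_{x\in\calX_i}p^*(x),\qquad g_i=p_i^*-p_i .
\]
All four are zero on \emph{empty rounds}, meaning those with $Q(i)=0$.

Since $R_t$ depends only on the marginal laws of the two queues, we may couple their services. Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. In either queue, an attempt on $(x,k)$ in round $i$ succeeds exactly when $U_i\le p(x,k)$. Let $\calF_i$ be the history just before $U_i$ is drawn, which includes the learner's randomization and its choice in round $i$. Let $\calG_i$ be this history together with $U_i$.

\subsection{Assumptions}

\begin{assumption}
\label{ass:model}
All features satisfy $\norm{\vphi(x,k)}_2\le1$, and $\vth^*$ lies in the ball $\calB=\{\vth:\norm{\vth}_2\le S\}$ of known radius $S>0$. Each $X_i$ has the same unknown law $\calD$, and $A(i)$, $X_i$, and $\calG_i$ are mutually independent.
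\end{assumption}

Write $\pl=\mu(-S)$, $\pu=\mu(S)$, and $\kappa=1/\dot\mu(S)\ge4$. Every service probability lies in $[\pl,\pu]$, and $\dot\mu\ge1/\kappa$ on $[-S,S]$.

\begin{assumption}[Capacity slack]
\label{ass:slack}
$\eps:=1-\lambda\,\E_{X\sim\calD}[1/p^*(X)]>0$.
\end{assumption}

\section{Challenges and Main Ideas}
\label{sec:ideas}

\subsection{Comparing Queues with Different Jobs}

Say that the learner \emph{misses a departure} in round $i$ if its attempt fails although the best pair in its own queue would have succeeded. The indicator of this event is
\[
 M_i=\ind{p_i<U_i\le p_i^*},\qquad\text{so that}\qquad \E[M_i\mid\calF_i]=g_i.
\]
The difference $Q(i)-Q^*(i)$ can grow in a round with $M_i=0$, because the oracle may hold a faster job than any the learner holds. This is the misalignment that led \citet{bae2026queue} to policy-switching queues. We instead count, in each queue, the jobs with $p^*(x)<y$, and take the largest difference of these counts over all levels $y$. This maximum dominates $Q(i)-Q^*(i)$, vanishes on empty rounds, and grows only when $M_i=1$.

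\subsection{Controlling Busy Periods by Squared Widths}

Let $w_i$ be the width of the confidence interval that WISE selects, so that $g_i\le2w_i$ with high probability. With $\gamma=\eps\pl$, the workload has drift at most $-\gamma+g_i$ on nonempty rounds. We bound $g_i$ by $\gamma/4+g_i^2/\gamma$. This shows that, with high probability, the busy period in progress at time $t$ has length
\begin{equation}
 O\Bigl(\gamma^{-2}\Bigl(\log t+\sum w_i^2\Bigr)\Bigr),
 \label{eq:idea}
\end{equation}
where the sum runs over that period. So the period either has length $O(\gamma^{-2}\log t)$ or is paid for by its own squared widths. No separate tail bound for the second case is needed. The same inequality shows that a fraction $\Omega(\eps)$ of the rounds are empty.

\subsection{Charging Widths to Arriving Jobs}

We give each context an uncertainty that bounds the width whenever that job is served, and we track only its mean square under $\calD$. A job that finds the queue empty is served with width equal to its uncertainty. The squared widths have a polylogarithmic sum, so the mean square is $\widetilde{\mathcal O}(1/(\lambda\eps N))$ after $N$ rounds of an epoch. The job served in a given round is not a sample from $\calD$. However, we only need sums of widths over rounds, and each job contributes at most $1/\pl$ attempts to such a sum on average.

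\section{Algorithm}
\label{sec:algorithm}

We restate WISE \citep[Algorithm~1]{bae2026wise} without modification. After round $j$ it computes
\begin{align*}
 \widehat\vth_j&=\operatorname*{arg\,min}_{\vth\in\calB}f_j(\vth),\qquad
 f_j(\vth)=\frac{\norm{\vth}_2^2}2+\sum_{i=1}^j
   \Bigl[\log\bigl(1+e^{\ip{\vphi_i}{\vth}}\bigr)-D(i)\ip{\vphi_i}{\vth}\Bigr],\\
 \mV_j&=\kappa\mI+\sum_{i=1}^j\vphi_i\vphi_i^\top,\qquad
 \beta_j=\frac\kappa2\sqrt{d\log\Bigl(1+\frac j{d\kappa}\Bigr)+4\log(j+1)}+\sqrt\kappa S.
\end{align*}
For $j\ge1$, let $\calI_j(x,k)$ be the part of $[\pl,\pu]$ that lies between the two numbers
\[
 \mu\bigl(\ip{\vphi(x,k)}{\widehat\vth_j}\pm\beta_j\norm{\vphi(x,k)}_{\mV_j^{-1}}\bigr).
\]
It is nonempty because $\widehat\vth_j\in\calB$. Let $\calI_0(x,k)=[\pl,\pu]$.

\paragraph{Epochs and nested intervals.} A shift $U_0$, uniform on $(0,1)$, is drawn at the start. Epochs begin at the rounds $\tau_0=1$ and $\tau_m=\lceil2^{m-1+U_0}\rceil$ for $m\ge1$. Since $\tau_{m+1}\le2\tau_m$, the epoch containing round $i$ begins after $i/2$.

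Round $i$ uses intervals $\calJ_i(x,k)=[\pl_i(x,k),\pu_i(x,k)]$, whose widths we denote by $w_i(x,k)$. In the first round of an epoch, $\calJ_i(x,k)=\calI_{i-1}(x,k)$. In later rounds, $\calJ_i(x,k)=\calJ_{i-1}(x,k)\cap\calI_{i-1}(x,k)$. If this intersection is empty, the interval instead collapses to the midpoint of $\calJ_{i-1}(x,k)$ for the rest of the epoch. These rules define $\calJ_i(x,k)$ for every $x\in\calX$, waiting or not, and make the intervals nested within each epoch.

\paragraph{Selection rule.} A pair in $\calX_i\times[K]$ is a \emph{candidate} if its upper endpoint is at least the lower endpoint of every pair in $\calX_i\times[K]$. WISE serves a candidate of largest width. We write $w_i=w_i(x_i,k_i)$, with $w_i=0$ on empty rounds.

\section{Main Results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:slack} hold. For every $t\ge3$ with $t\ge64\,d\beta_t^2\log t/(\eps\pl)^4$, the regret of WISE satisfies
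\[
 R_t\le2000\left(\frac{\beta_t\log^{3/2}t}{\eps^{5/2}\pl^3}\sqrt{\frac{\lambda d}t}
   +\frac{(d\beta_t^2)^2\log^3t}{(\eps\pl)^5\,t}\right).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $\ell$ be a suitable multiple of $\gamma^{-2}\log t$. If the current busy period is at most $\ell$ rounds old, the excess queue length is at most the number of departures missed while serving jobs that arrived in the last $\ell$ rounds. A first-moment bound on their widths gives the first term. If the period is older, \eqref{eq:idea} bounds the entire queue by $O(\gamma^{-2}\sum w_i^2)$. A second-moment bound on the widths gives the second term. The complete proof is in Appendix~\ref{app:proof}.
\end{proof}

The next statement is the main theorem of \citet{bae2026wise}. The conditions \eqref{eq:threshold} are those that define their threshold $t_0$, where $C_4$ is a large absolute constant (at least $1536$ in their proof). The conditions hold for all large $t$ because $\beta_t^2=O(\log t)$.

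\begin{corollary}
\label{cor:original}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:slack} hold, and let $C_4\ge64$. If $t\ge3$ satisfies
\begin{equation}
 t\ge\frac{C_4d\beta_t^2\log t}{(\eps\pl)^4},\qquad
 t\ge\frac{C_4\eps(\eps\pl^2+\lambda)^2(d\beta_t^2)^7\log^6t}
          {\lambda(\eps\pl)^{20}\log(e/\lambda)},
 \label{eq:threshold}
\end{equation}
then the regret of WISE satisfies
\[
 R_t\le4000\,\eps^{-9/2}\pl^{-4}\beta_t\log^2t\,\sqrt{\lambda d\log(e/\lambda)/t}.
\]
\end{corollary}

\begin{proof}
Write the claimed bound as $4000\,r$. The first term in parentheses in Theorem~\ref{thm:main} is at most $r$. The ratio of the second term to $r$ has square
\[
 \frac{\eps(d\beta_t^2)^3\log^2t}{\lambda(\eps\pl)^2\log(e/\lambda)\,t}.
\]
This is at most $1$ by the second condition in \eqref{eq:threshold}, since $\eps\pl^2+\lambda\ge(\eps\pl)^2$, $\eps\pl\le1$, $d\beta_t^2\ge1$, and $\log t\ge1$.
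\end{proof}

\citet[Theorem~8]{bae2026wise} also prove a lower bound of order $\eps^{-2}t^{-1/2}$ when $d,K\ge2$ are fixed, $\lambda=1/4$, and $S=2$. In that regime, the leading term of Theorem~\ref{thm:main} is optimal up to logarithms and a factor of $\eps^{-1/2}$.

\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{Busy periods in queueing bandits.} For identical jobs, \citet{krishnasamy2021learning} observe that sample-path regret resets whenever the learner's queue empties, and they bound the length of the current cycle first coarsely and then finely. Our two windows $L$ and $\ell$ below follow this pattern, as do those of \citet{bae2026wise}. \citet{freund2023} also argue from the last empty round, and they discount service errors smaller than the slack. Our bound $g_i\le\gamma/4+g_i^2/\gamma$ serves the same purpose.

\paragraph{Sample-path comparisons.} The oracle is the $c\mu$ rule with equal holding costs \citep{buyukkoc1985}. Coupling services by shared uniform variables is standard, and \citet{bae2026queue} use it for CQB. Strengthening a queue length comparison to a family of inequalities that survives induction is a classical device in scheduling; see, for example, \citet{smith1978}. We are not aware of an earlier statement of Lemma~\ref{lem:path} for heterogeneous jobs.

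\paragraph{Uncertainty of a fresh context.} In linear bandits with i.i.d.\ contexts, playing the most uncertain action turns the elliptical potential lemma into a bound on the uncertainty of a new context \citep{zanette2021,yu2026practical}. \citet{bae2026wise} recover the required independence in a queue through arrivals after empty rounds, and they bound tail probabilities of the uncertainty. The first half of the proof of Lemma~\ref{lem:recent} applies their observation to its mean square.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Fix $t$ as in the theorem, and set
\[
 \gamma=\eps\pl,\qquad B=d\beta_t^2\log t,\qquad
 \ell=\Bigl\lceil\frac{36\log t}{\gamma^2}\Bigr\rceil,\qquad
 L=\Bigl\lceil\frac{6B}{\gamma^2}\Bigr\rceil,\qquad
 \delta=\frac{1025}{\gamma^4t^2}.
\]
Since $\kappa\ge4$ and $t\ge3$, we have $B\ge16\log t\ge16$. Together with $\gamma\le1$ and the hypothesis $t\ge64B/\gamma^4$, this gives
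\begin{equation}
 \ell\le L\le\frac{7B}{\gamma^2}\le\frac t8,\qquad
 \frac\ell2+\frac{4B}{\gamma^2}\le L,\qquad
 \delta\le\frac Bt,\qquad t\ge1024.
 \label{eq:sizes}
\end{equation}
Let $e_i=\ind{Q(i)=0}$, and let $\sigma_a=\max\{i\le a:Q(i)=0\}$ be the last empty round up to $a$. It exists because $Q(1)=0$. We write $\Pp_0$ and $\E_0$ for probability and expectation given $U_0$. Under this conditioning the epochs are deterministic.

\subsection{Missed Departures}

\begin{lemma}
\label{lem:path}
For any policy of the learner and on every sample path,
\[
 Q(t)-Q^*(t)\le\sum_{\sigma_t<i<t}M_i.
\]
\end{lemma}

\begin{proof}
For $y\in[0,1]$, let $Q_y(i)$ and $Q_y^*(i)$ count the jobs with $p^*(x)<y$ in the learner's and the oracle's queue at the start of round $i$. Define
\[
 \Phi(i)=\max_{y\in[0,1]}\bigl(Q_y(i)-Q_y^*(i)\bigr).
\]
The level $y=1$ gives $Q(i)-Q^*(i)\le\Phi(i)$. On an empty round, $\Phi(i)\le0$ and $M_i=0$. It therefore suffices to prove that $\Phi(i+1)\le\Phi(i)+M_i$.

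Fix $y$. An arrival changes $Q_y$ and $Q_y^*$ equally. Hence $Q_y-Q_y^*$ grows by at most one in round $i$, and it grows only if the oracle completes a job $x$ with $p^*(x)<y$. So we only need to treat the case in which this happens and $M_i=0$. Since $x$ maximizes $p^*$ in the oracle's queue, we have $Q_y^*(i)=Q^*(i)$. Counting the jobs left after service gives
\begin{equation}
 Q_y(i+1)-Q_y^*(i+1)\le\bigl(Q(i)-D(i)\bigr)-\bigl(Q^*(i)-1\bigr).
 \label{eq:step}
\end{equation}
If $D(i)=1$, the right-hand side is $Q(i)-Q^*(i)\le\Phi(i)$.

If $D(i)=0$, then $U_i>p_i$, and $M_i=0$ forces $U_i>p_i^*$. Thus $Q_{U_i}(i)=Q(i)$. On the other hand, the oracle's success means $p^*(x)\ge U_i$, so $Q_{U_i}^*(i)\le Q^*(i)-1$. The right-hand side of \eqref{eq:step} is then at most $Q_{U_i}(i)-Q_{U_i}^*(i)\le\Phi(i)$.
\end{proof}

\subsection{Confidence Intervals}

The next lemma collects the standard bandit estimates. Its proof follows \citet{bae2026wise}.

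\begin{lemma}
\label{lem:confidence}
\leavevmode
\begin{enumerate}
\item[(i)] On every sample path, $\sum_{i=1}^tw_i^2\le B/2$.
\item[(ii)] For every integer $h\ge1$, $\Pp_0(g_i\le2w_i\text{ for all }i\ge2h)\ge1-(h+1)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (i). The interval $\calJ_i(x,k)$ is either a point or a subset of $\calI_{i-1}(x,k)$. Since $\dot\mu\le1/4$ and $\beta_j$ increases with $j$, we get $w_i\le\frac12\beta_t\norm{\vphi_i}_{\mV_{i-1}^{-1}}$ for $i\le t$. Now apply Lemma~\ref{lem:linear}-(i) and $1+t/(d\kappa)\le t$.

For (ii), let $\vD=\widehat\vth_j-\vth^*$ and $\vG_j=\sum_{i\le j}(D(i)-p_i)\vphi_i$. We have $\nabla^2f_j\succeq\mV_j/\kappa$ on $\calB$ and $\nabla f_j(\vth^*)=\vth^*-\vG_j$. Optimality of $\widehat\vth_j$ gives $\ip{\vD}{\nabla f_j(\widehat\vth_j)}\le0$. Therefore
\[
 \frac{\norm{\vD}_{\mV_j}^2}\kappa
 \le\ip{\vD}{\nabla f_j(\widehat\vth_j)-\nabla f_j(\vth^*)}
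 \le\ip{\vD}{\vG_j-\vth^*}
 \le\norm{\vD}_{\mV_j}\Bigl(\norm{\vG_j}_{\mV_j^{-1}}+\frac S{\sqrt\kappa}\Bigr).
\]
By Lemma~\ref{lem:hoeffding}, the noise $D(i)-p_i$ satisfies the hypothesis of Lemma~\ref{lem:linear}-(ii). Apply that result with $\alpha=(h+1)^{-2}$. With probability at least $1-\alpha$, we obtain $\norm{\widehat\vth_j-\vth^*}_{\mV_j}\le\beta_j$ for all $j\ge h$. By Cauchy--Schwarz, $p(x,k)\in\calI_j(x,k)$ then holds for all pairs and all $j\ge h$.

On this event, consider a nonempty round $i\ge2h$. Its epoch begins after round $h$, so only intervals $\calI_j$ with $j\ge h$ enter $\calJ_i$. Hence $p(x,k)\in\calJ_i(x,k)$ for every pair, and in particular a best waiting pair is a candidate. The intervals of any two candidates meet, and each has width at most $w_i$. Applying this to the best pair and the selected pair gives $g_i\le2w_i$. On empty rounds both sides are zero.
\end{proof}

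\subsection{Busy Periods and Empty Rounds}

With $a=b$, the following inequality bounds the length of a busy period. With $b-a$ large, it bounds the number of empty rounds from below.

\begin{lemma}
\label{lem:busy}
There is an event $\calE$ with $\Pp_0(\calE^{\mathrm c})\le\delta$ on which $g_i\le2w_i$ for all $i\ge t/4$ and, for all integers $a,b$ with $t/2\le a\le b\le t$,
\begin{equation}
 b-\sigma_a-\frac2\eps\sum_{i=a}^{b-1}e_i
 \;\le\;\frac\ell2+\frac8{\gamma^2}\sum_{i=\sigma_a}^{b-1}w_i^2
 \;\le\;L.
 \label{eq:busy}
\end{equation}
\end{lemma}

\begin{proof}
The second inequality always holds, by Lemma~\ref{lem:confidence}-(i) and \eqref{eq:sizes}. For the first, consider the workload $W(i)=\sum_{x\in\calX_i}\pl/p^*(x)$ of \citet{bae2026wise}. Its increments $Y_i=W(i+1)-W(i)$ lie in $[-1,1]$. Given $\calF_i$, the arrival adds $(1-\eps)\pl$ on average. On a nonempty round, service removes $\pl\,p_i/p^*(x_i)\ge\pl-g_i$ on average, because $p_i\ge p^*(x_i)-g_i$ and $\pl\le p^*(x_i)$. Thus
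\begin{equation}
 \E[Y_i\mid\calF_i]\le-\gamma+\pl\,e_i+g_i.
 \label{eq:drift}
\end{equation}

Let $h=\lfloor\gamma^2t/32\rfloor$, so that $2\le2h\le t/4$. Let $\calE$ be the event that $g_i\le2w_i$ for all $i\ge2h$, and that the sum of $Y_i-\E[Y_i\mid\calF_i]$ over any $n$ consecutive rounds in $[1,t]$ is at most $\sqrt{8n\log t}$, for every $n$. Lemmas~\ref{lem:confidence}-(ii) and~\ref{lem:hoeffding} and a union bound give
\[
 \Pp_0(\calE^{\mathrm c})\le(h+1)^{-2}+t^2\cdot t^{-4}\le\delta.
\]

On $\calE$, sum \eqref{eq:drift} over the $n=b-\sigma_a$ rounds from $\sigma_a$ to $b-1$. Among these, at most one round before $a$ is empty. Using $W(\sigma_a)=0$, $g_i\le\gamma/4+g_i^2/\gamma$, and $\sqrt{8n\log t}\le\gamma n/4+8\log t/\gamma$, we obtain
\[
 0\le W(b)\le-\frac{\gamma n}2+\pl\Bigl(1+\sum_{i=a}^{b-1}e_i\Bigr)
   +\frac1\gamma\Bigl(8\log t+\sum_{i=\sigma_a}^{b-1}g_i^2\Bigr).
\]
Multiply by $2/\gamma$. Since $2/\eps+16\log t/\gamma^2\le\ell/2$, this gives
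\begin{equation}
 b-\sigma_a-\frac2\eps\sum_{i=a}^{b-1}e_i
 \le\frac\ell2+\frac2{\gamma^2}\sum_{i=\sigma_a}^{b-1}g_i^2.
 \label{eq:busy-gap}
\end{equation}
It remains to check that $g_i\le2w_i$ throughout the last sum. On $\calE$, Lemma~\ref{lem:confidence}-(i) gives $\sum_{i\le t}g_i^2\le2h+2B$. So \eqref{eq:busy-gap} with $b=a$, together with \eqref{eq:sizes}, yields $a-\sigma_a\le L+4h/\gamma^2\le t/4$. Hence $\sigma_a\ge t/4\ge2h$, as required.
\end{proof}

\subsection{Widths of Recent Jobs}

Let $\tau>t/2$ be the first round of the epoch containing $t$, and let $N=t-\tau$. Both are functions of $U_0$. Let $\calT_n$ be the set of rounds $i<t$ in which the learner serves a job that arrived in round $t-n$ or later. Note that $\{i\in\calT_n\}\in\calF_i$, and that every $i\in\calT_n$ exceeds $t-n$.

\begin{lemma}
\label{lem:recent}
If $N\ge4L$, then for $1\le n\le L$ and $q\in\{1,2\}$,
\[
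 \E_0\Bigl[\sum_{i\in\calT_n}w_i^q\Bigr]
 \le\frac{\lambda n}{\pl}\Bigl(\frac{3B}{\lambda\eps N}\Bigr)^{q/2}.
\]
\end{lemma}

\begin{proof}
Define the uncertainty of a context and its mean square by
\[
 u_i(x)=\max\Bigl\{w_i(x,k):k\in[K],\ \pu_i(x,k)\ge\max_{k'}\pl_i(x,k')\Bigr\},
 \qquad v_i=\int u_i^2\,d\calD .
\]
Both take values in $[0,1]$ and are determined by $\calG_{i-1}$. The selection rule gives $w_i\le u_i(x_i)$ on nonempty rounds, with equality when $Q(i)=1$. Within an epoch the intervals are nested, so both the widths and the set of servers in the maximum can only shrink. Thus $u_i(x)$ and $v_i$ are nonincreasing in $i$ for $\tau\le i\le t$.

Let $s=t-L$. We first bound $\E_0[v_s]$. If $Q(i)=0$, then $w_{i+1}=A(i)u_{i+1}(X_i)$. Hence, for $\tau\le i<s$,
\[
 \E[w_{i+1}^2\mid\calG_i]\ge\lambda e_iv_{i+1}\ge\lambda e_iv_s.
\]
On $\calE$, inequality \eqref{eq:busy} with $(a,b)=(\tau,s)$ gives $\sum_{i=\tau}^{s-1}e_i\ge\eps(N-2L)/2\ge\eps N/4$. Summing over $i$, taking expectations, and using Lemma~\ref{lem:confidence}-(i), we get
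\[
 \frac B2\ge\lambda\,\E_0\Bigl[v_s\sum_{i=\tau}^{s-1}e_i\Bigr]
 \ge\frac{\lambda\eps N}4\bigl(\E_0[v_s]-\delta\bigr).
\]
Since $\delta\le B/t\le B/(\lambda\eps N)$, it follows that $\E_0[v_s]\le3B/(\lambda\eps N)$.

We next pass from attempts to arrivals. Every $i\in\calT_n$ satisfies $s<i<t$, so $w_i\le u_s(x_i)$. Therefore
\[
 \pl\,\E_0\Bigl[\sum_{i\in\calT_n}w_i^q\Bigr]
 \le\E_0\Bigl[\sum_{i\in\calT_n}D(i)u_s(x_i)^q\Bigr]
 \le\E_0\Bigl[\sum_{j=t-n}^{t-1}A(j)u_s(X_j)^q\Bigr]
 =\lambda n\,\E_0\Bigl[\int u_s^q\,d\calD\Bigr].
\]
The first inequality uses $\E[D(i)\mid\calF_i]\ge\pl$ on nonempty rounds. The second holds because a job departs at most once. The equality holds because $(A(j),X_j)$ is independent of $\calG_{s-1}$ for $j\ge s$. By Jensen's inequality, the last expectation is at most $(\E_0[v_s])^{q/2}$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
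We claim that, on every sample path,
\begin{equation}
 Q(t)-Q^*(t)\le\sum_{i\in\calT_\ell}M_i
   +\frac{16}{\gamma^2}\sum_{i\in\calT_L}w_i^2+t\,\ind{\calE^{\mathrm c}}.
 \label{eq:decomposition}
\end{equation}
Outside $\calE$, this follows from $Q(t)\le t$. On $\calE$, inequality \eqref{eq:busy} with $a=b=t$ gives
\begin{equation}
 Q(t)\le t-\sigma_t\le\frac\ell2+\frac8{\gamma^2}\sum_{\sigma_t<i<t}w_i^2\le L.
 \label{eq:current}
\end{equation}
Each round strictly between $\sigma_t$ and $t$ serves a job that arrived in round $\sigma_t$ or later. These rounds therefore belong to $\calT_n$ whenever $n\ge t-\sigma_t$, and in particular to $\calT_L$. If $t-\sigma_t\le\ell$, Lemma~\ref{lem:path} bounds $Q(t)-Q^*(t)$ by the first term of \eqref{eq:decomposition}. Otherwise $\ell/2<(t-\sigma_t)/2$, and \eqref{eq:current} bounds $t-\sigma_t$, and hence $Q(t)$, by the second term. This proves the claim.

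Since $\{i\in\calT_\ell\}\in\calF_i$, and $g_i\le2w_i$ on $\calE$ for $i\ge t/4$, we have
\[
 \E_0\Bigl[\sum_{i\in\calT_\ell}M_i\Bigr]
 =\E_0\Bigl[\sum_{i\in\calT_\ell}g_i\Bigr]
 \le2\,\E_0\Bigl[\sum_{i\in\calT_\ell}w_i\Bigr]+t\delta.
\]
When $N\ge4L$, we take expectations in \eqref{eq:decomposition} and apply Lemma~\ref{lem:recent} with $(n,q)=(\ell,1)$ and $(n,q)=(L,2)$. When $N<4L$, we use only \eqref{eq:current}. This gives
\begin{equation}
 \E_0[Q(t)-Q^*(t)]\le2t\delta+
 \begin{cases}
  \dfrac{2\ell}{\pl}\sqrt{\dfrac{3\lambda B}{\eps N}}+\dfrac{48LB}{\gamma^3N},&N\ge4L,\\[2ex]
  L,&N<4L.
 \end{cases}
 \label{eq:conditional}
\end{equation}

Finally, we average over $U_0$. If $N=n$, then $t-n-1\ge(t-1)/2$, and an integer translate of $U_0$ lies in $(\log_2(t-n-1),\log_2(t-n)]$. Hence
\[
 \Pp(N=n)\le\log_2\Bigl(1+\frac1{t-n-1}\Bigr)\le\frac2{(t-1)\log2}\le\frac3t
 \qquad\text{for }0\le n<t/2.
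\]
Using $\sum_{n=1}^tn^{-1/2}\le2\sqrt t$ and $\sum_{n=2}^tn^{-1}\le\log t$ in \eqref{eq:conditional}, we conclude that
\[
 R_t\le\frac{12\ell}{\pl}\sqrt{\frac{3\lambda B}{\eps t}}
  +\frac{144LB\log t}{\gamma^3t}+\frac{12L^2}t+\frac{2050}{\gamma^4t}
 \le\frac{800\log t}{\gamma^2\pl}\sqrt{\frac{\lambda B}{\eps t}}
  +\frac{2000B^2\log t}{\gamma^5t},
\]
where the last step uses $\ell\le37\log t/\gamma^2$, $L\le7B/\gamma^2$, and $B\ge16$. Substituting $\gamma=\eps\pl$ and $B=d\beta_t^2\log t$ gives the theorem.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Theorem~1 and Lemmas~10--11, \citealp{abbasi2011improved}]
\label{lem:linear}
Let $\kappa\ge1$, let $\vphi_i\in\R^d$ satisfy $\norm{\vphi_i}_2\le1$, and put $\mV_j=\kappa\mI+\sum_{i\le j}\vphi_i\vphi_i^\top$.
\begin{enumerate}
\item[(i)] For every $t$, $\sum_{i=1}^t\norm{\vphi_i}_{\mV_{i-1}^{-1}}^2\le2d\log(1+t/(d\kappa))$.
\item[(ii)] Let $(\calF_i)$ be a filtration such that $\vphi_i$ is $\calF_i$-measurable. Let $\eta_i$ be $\calF_{i+1}$-measurable with $\E[e^{z\eta_i}\mid\calF_i]\le e^{z^2/8}$ for all $z\in\R$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,
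\[
 \Bigl\lVert\sum_{i\le j}\eta_i\vphi_i\Bigr\rVert_{\mV_j^{-1}}
 \le\frac12\sqrt{d\log\Bigl(1+\frac j{d\kappa}\Bigr)+2\log\frac1\alpha}
 \qquad\text{for all }j\ge1.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Hoeffding--Azuma inequalities; see \citealp{hoeffding1963}]
\label{lem:hoeffding}
Let $(\calF_i)$ be a filtration, and let $Y_i$ be $\calF_{i+1}$-measurable with values in a fixed interval of length $c$. Put $\xi_i=Y_i-\E[Y_i\mid\calF_i]$. Then $\E[e^{z\xi_i}\mid\calF_i]\le e^{c^2z^2/8}$ for all $z\in\R$. Consequently, for $a,n\ge1$ and $z>0$,
\[
 \Pp\Bigl(\sum_{i=a}^{a+n-1}\xi_i\ge z\Bigr)\le\exp\Bigl(-\frac{2z^2}{c^2n}\Bigr).
\]
\end{lemma}

\end{document}
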